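# Who Rates What? Efficient Crowdsourced Moderation on Arbitrary Rating Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A site that relies on viewers' votes to find abusive posts does not choose who votes on what. Known guarantees for efficiently aggregating such votes need the pattern of votes to be random, expanding, planar or otherwise geometric. We show that connectivity is enough.

Suppose that every split of the $T$ items in two is straddled by at least $k$ raters. Suppose also that the raters are independent, and that each has expected competence at least $\bar\kappa$, whichever items she rates. We give a polynomial-time algorithm that recovers all labels up to a common sign, except with probability $T^2e^{-\Omega(\bar\kappa^2k)}$. One weak trusted rater then supplies the sign. The guarantee survives $\Omega(\bar\kappa k)$ colluding manipulators who see every rating, and for $\bar\kappa\le1/2$ no algorithm survives $4\bar\kappa k$. When each rater rates a bounded number of items and $\bar\kappa\le1/2$, the algorithm is within a constant factor of the information-theoretic condition for exact recovery on every pattern. The same holds for $\mathbb Z_2$ synchronization on every graph. If raters rate boundedly many items and the trusted rater samples items at a fixed rate, a second algorithm reaches error rate $\eta$ with $k=O(\log(1/\eta))$, however large $T$ is.

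## 1 Introduction

Ghosh, Kale and McAfee [15] asked how a site should assign moderation power to raters of unknown reliability, and how far the result can be manipulated. They showed that a spectral method labels most contributions correctly, given the identity of one rater who beats a coin flip. In their analysis each rater sees every item, or a uniformly random sample of items.

Viewers do not behave this way. They stay within a few forums, they join and leave, and a few of them vote far more than the rest. The pattern of who rates what therefore has bottlenecks at many scales. Any rater may be a troll who inverts her votes, so the trusted rater's judgment has to be carried across each bottleneck.

Consider two large forums, each well covered by its own raters. They are joined by $k$ raters who vote once in each, and by one account that flips a coin on every post. The objective behind the spectral method is $x^\top UU^\top x$, where $U$ is the matrix of ratings. The coin flipper favors one relative orientation of the two forums by an amount of order $T$, while the $k$ useful raters contribute order $k$. Here it is clear whose weight should be cut. Is there a rule that works on every pattern?

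**Our Contributions.** We assume throughout that raters are independent and have expected competence at least $\bar\kappa$, whichever items they rate (§2). The *connectivity* $k$ is the least number of raters who vote on both sides of a split of the items. A rater's *load* is the number of items she rates.

1. *Exact recovery on every pattern.* A polynomial-time algorithm finds all labels, up to a common sign, except with probability $T^2e^{-\bar\kappa^2k/2048}$ (Theorem 3.1). It needs no expansion, no bound on loads, and no knowledge of $\bar\kappa$.

2. *Optimality, pattern by pattern.* A condition on partitions of the items suffices for this algorithm (Theorem 3.2). For $\bar\kappa\le1/2$, the condition is necessary for any algorithm up to a factor $O(r^2)$ when loads are at most $r$. For arbitrary loads it is necessary up to a factor $O(1/\bar\kappa)$, in the worst case over our model (Theorem 6.1). The case $r=2$ is $\mathbb Z_2$ synchronization, so exact recovery in that problem has at most a constant-factor computational gap on any graph.

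3. *A constant number of ratings per item.* Suppose loads are at most $r$, and the trusted rater rates each item with probability $p$ and accuracy $\frac12+\gamma$. For all large $T$, a second polynomial-time algorithm has expected error rate at most $\eta$ once $k$ exceeds a constant times $r\bar\kappa^{-2}\log\frac1{\eta\bar\kappa p\gamma}$ (Theorem 4.1).

4. *Manipulation.* The first guarantee survives $\bar\kappa k/128$ manipulators who see everything. For $\bar\kappa\le1/2$, no algorithm survives $4\bar\kappa k$, on any pattern (Theorems 5.1 and 5.2).

The main idea is that moderation power should be a matrix. Each rater receives a weighted graph on the items she rated, chosen so that its Laplacian is a small part of the total in every direction. We obtain these graphs by iterating a map on electrical networks. Connectivity ensures that they do not all fade to zero.

**Organization.** We describe the model in §2, and treat exact recovery in §3 and sparse ratings in §4. Manipulation is the subject of §5, and lower bounds are in §6.

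**Related Work.** The rating model of [15] is a case of that of Dawid and Skene [10]. Karger, Oh and Shah [17] obtain exponentially small error on random regular patterns, and Gao, Lu and Zhou [13] find the exact exponent on the complete pattern. On those patterns their dependence on $\bar\kappa$ is better than ours. Dalvi et al. [9] allow any pattern, with bounds that depend on its spectral expansion. Kleindessner and Awasthi [18] and Ma and Olshevsky [20] estimate accuracies in the presence of adversaries, using pairs of raters who share many items.

The closest results concern synchronization. Chen, Suh and Goldsmith [7] show that a logarithmic minimum cut suffices for exact recovery on any graph, by maximum likelihood. Efficient recovery is known under a spectral gap [1], on rings and grids [3, 6], on planar graphs [16], and on amenable graphs with side information [11]. Makarychev, Makarychev and Vijayaraghavan [21] approximate the related clustering objective on any graph, and recover labels under expansion assumptions. Percolation gives impossibility results on general graphs [2, 22]. We know of no earlier efficient algorithm that needs only the minimum-cut condition of [7].

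Several of our tools are borrowed. The Laplacian certificate for the semidefinite relaxation appears in [1], and its pairing with effective resistances follows [23]. Reweighting rows to bound their leverage is due to Cohen et al. [8]. Our iteration is a matrix version of this, similar to operator scaling [14], arranged so that every iterate is a Laplacian. Anari and Oveis Gharan [4] relate edge connectivity to resistance through a hierarchy of contractions. Appendix A adapts the barrier method of [5], with the potential used in [19].

## 2 Model

There are $T\ge2$ items with unknown qualities $q_t\in\{-1,1\}$, and $n$ raters. Rater $i$ rates a fixed set $E_i$ of items, and gives item $t\in E_i$ the rating $u_{ti}\in\{-1,1\}$. We call $(E_1,\dots,E_n)$ the *pattern*. Different raters are independent, and for some numbers $\bar\kappa_i\in(0,1]$,

$$\mathbb E[u_{si}u_{ti}]\,q_sq_t\ \ge\ \bar\kappa_i\qquad\text{for all distinct }s,t\in E_i. \tag{1}$$

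Unless we say otherwise, all $\bar\kappa_i$ equal one unknown value $\bar\kappa$. When they differ, we assume they are known.

The main example is the *one-coin* model of [15], where rater $i$ is correct on each item independently with probability $\psi_i$. Her competence is $(2\psi_i-1)^2$. If the $\psi_i$ are drawn independently from unknown distributions, the left side of (1) is her expected competence. Most raters may thus be coin flippers, and most of the rest may be trolls. Condition (1) also allows one rater's errors to be dependent.

Apart from the crowd there is one trusted *moderator*. Each of her ratings is correct independently with probability $\frac12+\gamma$, where $\gamma>0$.

**Definition 2.1** (Connectivity and density: $k,\rho$). *For a set $U$ of at least two items, $k(U)$ is the minimum, over nonempty $S\subsetneq U$, of the number of raters who rate items in both $S$ and $U\setminus S$. We write $k$ when $U$ is the set of all items. For a family $P$ of at least two disjoint sets of items, let $h_i$ be the number of members that meet $E_i$, and define*

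$$\rho(P)=\frac1{|P|-1}\sum_i\bar\kappa_i^2\,(h_i-1)_+ .$$

We assume $k\ge1$. If $P$ covers $U$ and each of its members meets $U$, then

$$\rho(P)\ \ge\ \bar\kappa^2k(U)/2. \tag{2}$$

Indeed, each member is met by at least $k(U)$ raters with $h_i\ge2$, and such a rater is counted $h_i\le2(h_i-1)$ times.

**Notation.** For nodes $a\ne a'$, let $\Delta_{aa'}=(e_a-e_{a'})(e_a-e_{a'})^\top$. A *Laplacian* is a sum $\sum_{a<a'}w_{aa'}\Delta_{aa'}$ with nonnegative weights $w_{aa'}$. We write $\preceq$ for the semidefinite order and $\langle A,X\rangle=\operatorname{tr}(AX)$. Logarithms are natural, and $\epsilon=(10nT)^{-4}$ throughout.

## 3 Estimating $q$ Exactly

We begin with the relaxation that motivates the weights. Given coefficients $c_{aa'}$ on pairs of nodes, consider the program

$$\mathrm{SDP}(c):\qquad\text{maximize }\sum_{a<a'}c_{aa'}X_{aa'}\quad\text{subject to }X\succeq0,\ X_{aa}=1.$$

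Let $X$ be feasible and within $\epsilon$ of the optimum, and let $z$ be the true sign vector. Put $\tilde X_{aa'}=z_az_{a'}X_{aa'}$ and $C=\sum c_{aa'}z_az_{a'}\Delta_{aa'}$. Since $\langle\Delta_{aa'},\tilde X\rangle=2(1-\tilde X_{aa'})$, comparing $X$ with $zz^\top$ gives

$$\langle C,\tilde X\rangle\le2\epsilon. \tag{3}$$

So if $C$ dominates a Laplacian, then $X$ has the right sign on every pair to which that Laplacian gives appreciable weight. We want weights under which no single rater can move $C$ much.

The following procedure takes a set $V$ of $N\le T$ nodes, at most $n$ subsets $F_i\subseteq V$ of size at least two, and numbers $\alpha_i>0$. Let the columns of $Q_i$ be an orthonormal basis of the vectors that are supported on $F_i$ and sum to zero. For $L\succ0$ define

$$M_i(L)=Q_i\left(I+\alpha_i^{-1}Q_i^\top L^{-1}Q_i\right)^{-1}Q_i^\top .$$

**Algorithm Assign-Power.**

1. Set $L_0=\epsilon I+\sum_iQ_iQ_i^\top$.
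2. Compute $L_{j+1}=\epsilon I+\sum_iM_i(L_j)$ for $j=0,1,\dots$, until $L_{j+1}\succeq L_j/2$.
3. Output $M_i=M_i(L_j)$ and $L=L_{j+1}$.

We will see that each $M_i$ is a Laplacian. Write $w^i_{aa'}$ for its weights, and call a pair *heavy* if $\sum_iw^i_{aa'}\ge8\epsilon T$. The main algorithm repeatedly decodes one heavy pair and merges it.

**Algorithm Merge-Rating.**

1. Put each item in its own cluster, and set $x_t=1$ for all $t$.
2. While there are $N\ge2$ clusters, run the following round.
   - (a) Let $F_i$ be the set of clusters that meet $E_i$, and ignore raters with $|F_i|\le1$. For $a\in F_i$, put $y_{ai}=x_tu_{ti}$, where $t$ is the first item of $E_i$ in $a$.
   - (b) Run Assign-Power with $\alpha_i=\bar\kappa_i^2/D$. Start from $D=\sum_{i=1}^n\bar\kappa_i^2$, and halve $D$ until there is a heavy pair.
   - (c) Solve $\mathrm{SDP}(c)$ to within $\epsilon$, for $c_{aa'}=\sum_i\bar\kappa_i^{-1}w^i_{aa'}y_{ai}y_{a'i}$.
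   - (d) Take the first heavy pair $a,a'$. If $X_{aa'}<0$, negate $x_t$ for all $t\in a'$. Merge $a$ and $a'$.
3. Output whichever of $x$ and $-x$ agrees with more of the moderator's ratings.

### 3.1 Analysis

The proof has three steps. We first show that the weights limit each rater's influence. We then show that a dense family of clusters forces a heavy pair, so that $D$ stays large. Finally, matrix concentration shows that a round with large $D$ merges correctly.

**Lemma 3.1.** *Assign-Power stops after $O(N\log(nT))$ iterations. Each $M_i$ is a Laplacian supported on $F_i$, and $M_i\preceq2\alpha_iL$.*

*Proof.* For $f\in\mathbb R^V$ we have

$$f^\top M_i(L)f=\min_{v\in\mathbb R^V,\ c\in\mathbb R}\Big[\alpha_i\,v^\top Lv+\sum_{a\in F_i}(f_a-v_a-c)^2\Big]. \tag{4}$$

Indeed, minimizing over $c$ turns the sum into $\|Q_i^\top(f-v)\|^2$. Minimizing the resulting quadratic over $v$ gives the definition of $M_i(L)$.

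Suppose $L=\epsilon I+L'$ with $L'$ a Laplacian. In terms of $v'=v+c\mathbf 1$, the bracket equals

$$\alpha_i\,v'^\top L'v'+\alpha_i\epsilon\sum_{a\in V}(v'_a-c)^2+\sum_{a\in F_i}(f_a-v'_a)^2 .$$

This is the energy of an electrical network with terminal potentials $f_a$ and interior potentials $v'_a$ and $c$. Minimizing over one interior potential replaces a star of conductances by a clique of nonnegative conductances. Hence $M_i(L)$ is a Laplacian on $F_i$. Since $Q_iQ_i^\top$ is a Laplacian, induction shows that this applies at every iteration.

By (4), $M_i(L)$ is increasing in $L$. Taking $v=0$ gives $M_i(L)\preceq Q_iQ_i^\top$, so $L_0\succeq L_1\succeq\cdots$. An iteration that does not stop therefore at least halves the determinant. As $\epsilon I\preceq L_j\preceq(n+1)I$, the number of iterations is as claimed. Taking $v=f$ and $c=0$ gives $M_i(L_j)\preceq\alpha_iL_j$, and at the last iteration $L_j\preceq2L$. ∎

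**Lemma 3.2.** *If some $Y\subseteq V$ with $|Y|\ge2$ satisfies $\sum_i\alpha_i(|F_i\cap Y|-1)_+\ge2(|Y|-1)$, then Assign-Power outputs a heavy pair.*

*Proof.* Suppose not. Then $\sum_iM_i\preceq\tau I$, where $\tau=8\epsilon T^2$.

Run the iteration for the same number of steps with $F_i\cap Y$ in place of $F_i$, dropping sets of size less than two. This lowers $L_0$ and removes terms from (4). By induction it lowers every iterate, so its final matrices $M_i$ are also at most $\tau I$. From here on we refer to this second run.

For positive definite matrices $W=(W_i)$, put $L(W)=\epsilon I+\sum_iQ_iW_iQ_i^\top$ and

$$\Phi(W)=\log\det\big(L(W)/\epsilon\big)+\sum_i\alpha_i\big(\operatorname{tr}(W_i-I)-\log\det W_i\big).$$

The first term is concave in $W$. Replacing it by its tangent at the current $W$ gives a convex upper bound on $\Phi$ that is exact at $W$. Setting the gradient to zero shows that this bound is minimized at

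$$W_i'=\big(I+\alpha_i^{-1}Q_i^\top L(W)^{-1}Q_i\big)^{-1}.$$

This is one step of the iteration, so $\Phi$ never increases.

Initially $W_i=I$, and $\sum_iQ_iQ_i^\top$ has rank at most $|Y|-1$ and norm at most $n$. Hence $\Phi\le(|Y|-1)\log(1+n/\epsilon)$.

At the end the first term of $\Phi$ is nonnegative. Each $W_i$ has $|F_i\cap Y|-1$ eigenvalues $\lambda\le\tau$, and each of them contributes $\alpha_i(\lambda-1-\log\lambda)>\alpha_i\log\frac1{e\tau}$. Hence $\Phi>2(|Y|-1)\log\frac1{e\tau}$. Our choice of $\epsilon$ makes $(e\tau)^{-2}\ge1+n/\epsilon$, so the two bounds conflict. ∎

Every family has $\rho(P)\le\sum_i\bar\kappa_i^2$, and by Lemma 3.2 the halving stops once $D\le\rho(P)/2$. So in each round

$$D\ \ge\ \rho(P)/4\qquad\text{for every family }P\text{ of two or more current clusters.} \tag{5}$$

We use the following concentration inequality.

**Lemma 3.3** (Theorem 1.3 in [24]). *Let $Z_i$ be independent symmetric $N\times N$ random matrices with mean zero, and suppose $Z_i^2\preceq H_i$ for fixed matrices $H_i$. Then for $t\ge0$,*

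$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le N\exp\Big(-\frac{t^2}{8\|\sum_iH_i\|}\Big).$$

The clusters, weights and values of $D$ in all rounds are determined before any rating is read. Fix a round. For distinct $a,a'\in F_i$, let $s,t$ be the first items of $E_i$ in $a,a'$, and put $\xi^i_{aa'}=u_{si}u_{ti}q_sq_t$. Define

$$C_i=\sum_{a<a'}w^i_{aa'}\,\xi^i_{aa'}\,\Delta_{aa'},\qquad C=\sum_i\bar\kappa_i^{-1}C_i .$$

These matrices do not depend on the outcomes of earlier rounds. Call $x$ *consistent* if on each cluster it equals $q$ or $-q$.

**Lemma 3.4.** *With probability at least $1-Ne^{-D/256}$, we have $C\succeq L/2-\epsilon I$. If $C\succeq L/4-\epsilon I$ and $x$ is consistent before the round, then $x$ is consistent after it.*

*Proof.* The weights are nonnegative, so $-M_i\preceq C_i\preceq M_i$, and (1) gives $\mathbb EC_i\succeq\bar\kappa_iM_i$. Put

$$A_i=L^{-1/2}M_iL^{-1/2},\qquad Z_i=\bar\kappa_i^{-1}L^{-1/2}(\mathbb EC_i-C_i)L^{-1/2}.$$

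Then $\sum_iA_i\preceq I$, and Lemma 3.1 gives $\|A_i\|\le2\bar\kappa_i^2/D$. Since $\pm Z_i\preceq2A_i/\bar\kappa_i$, we can write $Z_i=A_i^{1/2}\Gamma_iA_i^{1/2}$ with $\Gamma_i$ symmetric and $\|\Gamma_i\|\le2/\bar\kappa_i$. Therefore

$$Z_i^2\preceq4\bar\kappa_i^{-2}\|A_i\|A_i\preceq(8/D)A_i .$$

Lemma 3.3 with $t=1/2$ shows that $C\succeq\mathbb EC-L/2\succeq L/2-\epsilon I$ with the stated probability.

For the second claim, write $x_t=z_aq_t$ for $t\in a$. Then $y_{ai}y_{a'i}z_az_{a'}=\xi^i_{aa'}$, so $C$ is the matrix in (3). It follows that $\langle L,\tilde X\rangle\le4\epsilon N+8\epsilon\le8\epsilon T$. A heavy pair contributes at least $16\epsilon T(1-\tilde X_{aa'})$ to the left side, and all other contributions are nonnegative. So $\tilde X_{aa'}\ge1/2$, and $X_{aa'}$ has the sign of $z_az_{a'}$. ∎

We can now prove our main result. It applies to each well-connected set of items, even when the rest of the pattern is poorly connected.

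**Theorem 3.1.** *For every pattern and every set $U$ of at least two items, the vector $x$ computed by Merge-Rating equals $q$ or $-q$ on $U$ with probability at least*

$$1-T^2\exp\big(-\bar\kappa^2k(U)/2048\big).$$

*If the moderator rates $m_0$ items, the output equals $q$ with probability at least $1-T^2e^{-\bar\kappa^2k/2048}-e^{-2\gamma^2m_0}$.*

*Proof.* Until $U$ lies in one cluster, apply (2) and (5) to the clusters that meet $U$. This gives $D\ge\bar\kappa^2k(U)/8$. By Lemma 3.4 and a union bound over these rounds, $x$ stays consistent with the stated probability. Later rounds can only negate $x$ on all of $U$ at once. The last claim follows from Hoeffding's inequality for the moderator's ratings. ∎

### 3.2 Accounting for Small Cuts and Unequal Raters

Exact recovery can be possible when $k$ is far below $\log T$, provided that small cuts are few. The same algorithm covers this case.

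**Theorem 3.2.** *Allow the $\bar\kappa_i$ to differ, and let $\delta\in(0,1)$. Suppose that every partition $P$ of the items into two or more parts satisfies*

$$\rho(P)\ \ge\ 3072\,\log(|P|/\delta).$$

*Then $x=\pm q$ with probability at least $1-\delta$.*

*Proof.* By (5) and Lemma 3.4, the round with $N$ clusters fails with probability at most $N(\delta/N)^3$. Sum over $N\ge2$. ∎

In $\mathbb Z_2$ synchronization, each edge $e=\{s,t\}$ of a multigraph carries an independent bit $y_e\in\{-1,1\}$ with $\mathbb E[y_e]q_sq_t\ge\theta_e>0$. Treat the edge as a rater who gives the ratings $1$ and $y_e$.

**Corollary 3.1.** *On any multigraph with given $\theta_e$, the labels can be recovered up to sign in polynomial time with probability $1-\delta$, provided that for every partition $P$,*

$$\sum_{e\text{ crossing }P}\theta_e^2\ \ge\ 3072\,(|P|-1)\log(|P|/\delta).$$

We show in §6 that, for $\theta_e\le1/2$ and $\delta\le1/16$, this condition is necessary with $1/160$ in place of $3072$.

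### 3.3 Computing the Weights Efficiently

There are $T-1$ rounds. Each calls Assign-Power $O(\log(2n/\min_i\bar\kappa_i))$ times and solves one semidefinite program to inverse-polynomial accuracy. By Lemma 3.1, each call performs polynomially many inversions of matrices of size at most $T$.

The iteration is also numerically stable. By (4), $M_i(\beta L)\preceq\beta M_i(L)$ for $\beta\ge1$. Together with monotonicity, this means that an iteration does not amplify relative errors.

When all $\bar\kappa_i$ are equal, the values of $\alpha_i$ tried are $1/n,2/n,4/n,\dots$, and $\bar\kappa$ only rescales the objective. So the algorithm can be run without knowing $\bar\kappa$. It suffices to solve the unscaled program to within $\epsilon/n$, since our bounds are vacuous for $\bar\kappa<1/n$.

## 4 An Algorithm for Sparse Ratings

Labeling every item correctly generally takes a logarithmic number of ratings per item. We now show that a constant number suffices to label most items. In this section loads are at most $r$, and $k\ge r$. As in [15], the moderator rates each item independently with probability $p$.

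Put $g=\lfloor k/r\rfloor$ and $m=g(T-1)$. Every partition $P$ is crossed by at least $k|P|/r\ge g(|P|-1)$ raters. Frank, Király and Kriesell [12] proved that under this condition one can choose $m$ distinct raters, and two items rated by each, so that the chosen pairs form $g$ spanning trees. Matroid partition finds the trees in polynomial time. For the edge $e=\{s,t\}$ of rater $i$, put $y_e=u_{si}u_{ti}$.

**Algorithm Tree-Rating** (with block size $1\le K\le T$).

1. Find the $g$ trees. Run Assign-Power on their $m$ edges with every $\alpha_i$ equal to $\alpha=128/g$. Let $w_e$ be the weight of edge $e$.
2. Solve $\mathrm{SDP}(c)$ to within $\epsilon$, where $c_{st}$ is the sum of $w_ey_e$ over the edges joining $s$ and $t$.
3. Pick one tree uniformly at random. Label the items so that the ends of a tree edge $\{s,t\}$ agree exactly when $X_{st}>0$.
4. List the items in depth-first order, and cut the list into blocks of between $K$ and $2K$ items. Negate the labels of a block if they disagree with most of the moderator's ratings in it.

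### 4.1 Analysis

Two things change from §3. We need most weights to be of constant size, where before one heavy pair was enough. Also, the inequality of Lemma 3.4 now typically fails, and we must show that a few edges are responsible.

**Lemma 4.1.** *The weights satisfy $w_e\le1/2$ and $\sum_ew_e^{-1/2}\le4m$.*

*Proof.* Let $R(s,t)=(e_s-e_t)^\top L^{-1}(e_s-e_t)$. This is an effective resistance, in a network with one extra ground node, so it obeys the triangle inequality. For $e=\{s,t\}$, put $b_e=L^{-1/2}(e_s-e_t)$ and $\omega_e=R(s,t)/\alpha$. The definition of $M_i$ gives

$$w_e=\big(2+\alpha^{-1}(e_s-e_t)^\top L_j^{-1}(e_s-e_t)\big)^{-1}.$$

Since $L\preceq L_j$, we get $1/(2+\omega_e)\le w_e\le1/2$.

Fix $\sigma\ge1/2$, and give edge $e$ the length $\min(1,\omega_e/\sigma^2)$. Let $\nu$ be the total length of the shortest of the $g$ trees. Walk around that tree, using each edge twice. Mark the starting item, and mark the current item whenever the length walked since the last mark reaches $1$. There are at most $1+2\nu$ marks, and every item is within resistance $\alpha\sigma^2$ of a mark.

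Let $\Pi$ be the orthogonal projection onto the span of the vectors $L^{-1/2}(e_s-e_t)$ with $s,t$ marked. Its rank is at most $2\nu$, and every $b_e$ is within distance $2\sigma\sqrt\alpha$ of its range. If $\omega_e\ge8\sigma^2$, then

$$\|\Pi b_e\|^2\ge\alpha\omega_e-4\alpha\sigma^2\ge\alpha\omega_e/2\qquad\text{and}\qquad w_e\ge1/(2\omega_e),$$

so $w_e\|\Pi b_e\|^2\ge\alpha/4$. On the other hand $\sum_ew_eb_eb_e^\top\preceq I$, so $\sum_ew_e\|\Pi b_e\|^2\le2\nu$. Hence

$$\big|\{e:\omega_e\ge8\sigma^2\}\big|\ \le\ \frac{8\nu}\alpha\ \le\ \frac1{16}\sum_e\min(1,\omega_e/\sigma^2).$$

Integrate over $\sigma\ge1/2$, using $\int_0^\infty\min(1,\omega/\sigma^2)\,d\sigma=2\sqrt\omega$. With $S=\sum_e\sqrt{\omega_e}$, this gives $S/\sqrt8-m/2\le S/8$, so $S\le2.2m$. Finally $\sum_ew_e^{-1/2}\le\sqrt2\,m+S\le4m$. ∎

The next lemma replaces Lemma 3.3. Its hypothesis does not involve the dimension, and the price is a small set of exceptions. The proof is in Appendix A.

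**Lemma 4.2.** *Let $v_1,\dots,v_m\in\mathbb R^T$ satisfy $\sum_ev_ev_e^\top\preceq I$ and $\|v_e\|^2\le2\alpha$. Let $\xi_e\in[-1,1]$ be independent with means at least $\bar\kappa$. Let $\ell\ge1$ be an integer with $\ell+1\le\bar\kappa^2/(288\alpha)$. Then there is a random set $J$ such that*

$$\sum_{e\notin J}\Big(\xi_e-\frac{\bar\kappa}2\Big)v_ev_e^\top\succeq-\frac{\bar\kappa}4I\quad\text{always,}\qquad\text{and}\qquad\mathbb E|J|\le\sqrt{2^{1-\ell}mT/\alpha}.$$

Together these give the following bound.

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with the following property. On every pattern with loads at most $r$ and connectivity $k\ge r$, the expected fraction of items that Tree-Rating labels wrongly is at most*

$$c_1K\bar\kappa^{-1/3}\exp(-c_0\bar\kappa^2k/r)+\exp(-2p\gamma^2K).$$

*Proof.* Let $\ell=\lfloor\bar\kappa^2/(288\alpha)\rfloor-1$. If $\ell<1$, the bound exceeds $1$ for suitable $c_1$. So assume $\ell\ge1$, which implies $\bar\kappa\ge1/n$.

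Apply Lemma 4.2 with $v_e=\sqrt{w_e}\,b_e$ and $\xi_e=y_eq_sq_t$. The norm bound holds by Lemma 3.1, and the $\xi_e$ are independent because they come from distinct raters. Since $T/\alpha\le m/64$, we get $\mathbb E|J|\le2^{-\ell/2}m$.

Write $L'=\sum_ew_e\Delta_e=L-\epsilon I$, and let $L_J$ be the same sum over $J$. The matrix in (3) is $C=\sum_ew_e\xi_e\Delta_e$. Since $\xi_e-\bar\kappa/2\ge-2$, the lemma gives

$$C\ \succeq\ \frac{\bar\kappa}2L'-\frac{\bar\kappa}4L-2L_J\ \succeq\ \frac{\bar\kappa}4L'-\epsilon I-2L_J. \tag{6}$$

Call an edge *wrong* if $\tilde X_{st}\le0$. We have $\langle L',\tilde X\rangle\ge2\sum_{\text{wrong}}w_e$ and $\langle L_J,\tilde X\rangle\le2|J|$. So (3) and (6) give

$$\sum_{\text{wrong}}w_e\le(8|J|+4\epsilon T)/\bar\kappa .$$

By Lemma 4.1 and $m\le n$, every weight is at least $1/(16m^2)>4\epsilon T/\bar\kappa$. Thus no edge is wrong when $J$ is empty, and in all cases $\sum_{\text{wrong}}w_e\le9|J|/\bar\kappa$. By Hölder's inequality, the number of wrong edges is at most

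$$\Big(\sum_{\text{wrong}}w_e\Big)^{1/3}\Big(\sum_ew_e^{-1/2}\Big)^{2/3}\ \le\ 6m\Big(\frac{|J|}{\bar\kappa m}\Big)^{1/3}. \tag{7}$$

By Jensen's inequality, the random tree has at most $6T\bar\kappa^{-1/3}2^{-\ell/6}$ wrong edges in expectation.

The items of a block are joined by a stretch of the depth-first walk, and different blocks use disjoint stretches. The walk uses each edge twice, so a wrong edge affects at most two blocks, or $4K$ items. In every other block the labels equal $q$ or $-q$. Such a block is oriented correctly if the moderator is right more often than wrong on it. By the Chernoff bound, this fails with probability at most

$$\big(1-p+p\sqrt{1-4\gamma^2}\big)^K\le e^{-2p\gamma^2K}.$$

The expected error rate is therefore at most $24K\bar\kappa^{-1/3}2^{-\ell/6}+e^{-2p\gamma^2K}$. ∎

For a target error rate $\eta$, take $K=\lceil\log(2/\eta)/(2p\gamma^2)\rceil$. Whenever $T\ge K$, connectivity of order $r\bar\kappa^{-2}\log\frac1{\eta\bar\kappa p\gamma}$ then suffices. In particular, the moderator's share of the items can shrink exponentially with $k$.

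## 5 Manipulation

We now let an adversary see $q$, the raters' accuracies and all the ratings. It then picks a set $B$ of at most $b$ raters, and rewrites their ratings as it likes. It cannot change the pattern or the moderator's ratings. This also covers $b$ fake accounts whose item sets are chosen in advance, since adding raters does not lower connectivity.

**Theorem 5.1.**

*(a) The guarantee of Theorem 3.1 for $U$ holds unchanged when $b\le\bar\kappa k(U)/128$.*

*(b) Suppose that each rater is also handed to the adversary independently with probability at most $\bar\kappa/4$. Then (a) holds with $\bar\kappa/2$ in place of $\bar\kappa$.*

*(c) For any $b$, the bound of Theorem 4.1 increases by at most $24K(b/(\bar\kappa m))^{1/3}$, provided that the random tree is drawn after the adversary acts.*

*Proof.* (a) Apply the first part of Lemma 3.4 to the ratings before they are rewritten. Rewriting rater $i$ lowers $C$ by at most $2M_i/\bar\kappa\preceq(4\bar\kappa/D)L$. The relevant rounds have $D\ge\bar\kappa^2k(U)/8$, so the total loss is at most $L/4$. The second part of Lemma 3.4 still applies.

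(b) For each rater handed over, replace every $\xi^i_{aa'}$ by $-1$. This can only lower $C$. The new variables are independent across raters and have means at least $\bar\kappa/2$. The proof of Lemma 3.4 uses nothing else about them beyond $|\xi^i_{aa'}|\le1$, and the algorithm does not depend on $\bar\kappa$.

(c) Rewriting a rater lowers at most one $\xi_e$, by at most $2$. So (6) holds once the rewritten edges are added to $J$. Now use (7) and the subadditivity of the cube root. ∎

Part (a) extends to every pattern the tolerance of order $\bar\kappa n$ that [15] obtained on the complete pattern. It is best possible up to the constant.

**Theorem 5.2.** *Let $\bar\kappa\le1/2$ and $b\ge4\bar\kappa k$. On every pattern there is a one-coin crowd of expected competence $\bar\kappa$ with the following property. For every algorithm that reads the crowd's ratings, some $q$ and some adversary make it miss $\pm q$ with probability at least $1/4$.*

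*Proof.* Let $\psi_i$ be $0$ or $1$ with probability $\bar\kappa/2$ each, and $1/2$ otherwise. Take a set $S$ straddled by exactly $k$ raters, and let $q'$ be $q$ negated on $S$. The ratings of the other raters have the same law under $q$ and $q'$.

Define a law $\mathcal Q$ under which those other raters are honest, and each straddling rater independently behaves as follows. With probability $\bar\kappa$ she reports $q$ times a fair sign. With probability $\bar\kappa$ she reports $q'$ times a fair sign. Otherwise she flips coins.

If the truth is $q$, the adversary produces $\mathcal Q$ by rewriting each straddling coin flipper with probability $\bar\kappa/(1-\bar\kappa)$. It gives up if this would exceed its budget, which by Markov's inequality has probability at most $1/4$. The same holds if the truth is $q'$. Under $\mathcal Q$, one of the answers $\pm q$ and $\pm q'$ is given with probability at most $1/2$. ∎

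## 6 Lower Bounds

We now show that the condition of Theorem 3.2 is necessary, up to the stated factors. As in Theorem 5.2, the task is to find $\pm q$ from the crowd's ratings.

**Theorem 6.1.** *Let $\bar\kappa_i\le1/2$ and $\delta\le1/16$. Suppose that some algorithm, of any running time, finds $\pm q$ with probability at least $1-\delta$ for every $q$ and every crowd satisfying (1). Then every partition $P$ into two or more parts satisfies the following.*

*(a) If loads are at most $r$, then $\rho(P)\ge\log(|P|/\delta)/(40r^2)$. Here it is enough that the algorithm succeed for one-coin crowds.*

*(b) If all $\bar\kappa_i=\bar\kappa$, then $\rho(P)\ge\bar\kappa\log(|P|/\delta)/32$, whatever the loads.*

*Proof.* Let $N=|P|$. For a part $a$, let $d(a)$ be the sum of $\bar\kappa_i^2$ over the raters who rate items both inside and outside $a$. Then $\sum_ad(a)\le2N\rho(P)$, so we can choose $\lceil N/2\rceil$ parts with $d(a)\le4\rho(P)$.

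Fix a crowd, to be specified below. Let $\mathcal P_0$ be the law of the ratings when $q=\mathbf 1$, and let $\mathcal P_a$ be their law when $q$ is negated on a chosen part $a$. These labelings are distinct up to sign. So for some chosen $a$, the algorithm outputs the labeling of $\mathcal P_a$, up to sign, with probability at most $2\delta/N$ under $\mathcal P_0$. Under $\mathcal P_a$ it does so with probability at least $1-\delta$. By data processing,

$$\mathrm{KL}(\mathcal P_a\|\mathcal P_0)\ \ge\ (1-\delta)\log\frac N{2\delta}-\log2\ \ge\ \frac12\log\frac N\delta .$$

In both crowds below, each rater's law is unchanged when all her ratings are negated. So only raters who straddle $a$ contribute to the divergence. If each contributes at most $\Lambda\bar\kappa_i^2$, then $\rho(P)\ge\log(N/\delta)/(8\Lambda)$. Write $\mu_i=\sqrt{\bar\kappa_i}$. The divergence between signs with means $\mu_i$ and $-\mu_i$ is at most $2\mu_i^2/(1-\mu_i^2)\le4\bar\kappa_i$.

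(a) Let $\psi_i=(1\pm\mu_i)/2$, with a fair sign. If $r\bar\kappa_i>1$, conditioning on the sign bounds the contribution by $4r\bar\kappa_i\le4r^2\bar\kappa_i^2$. Otherwise, consider the density of her ratings relative to the uniform law:

$$\frac12\prod_{t\in E_i}(1+\mu_iq_tu_{ti})+\frac12\prod_{t\in E_i}(1-\mu_iq_tu_{ti})\ \ge\ (1-\bar\kappa_i)^{r/2}\ \ge\ \frac12 .$$

Only monomials of even degree occur in it. By Parseval's identity, two such densities have squared $L^2$ distance at most $4(\cosh(r\bar\kappa_i)-1)\le2.2r^2\bar\kappa_i^2$. The $\chi^2$ divergence, which bounds the KL divergence, is then at most $5r^2\bar\kappa_i^2$. So $\Lambda=5r^2$ works.

(b) Let each rater draw one fair sign, and an independent sign of mean $\mu_i$ for each part. She reports $q_t$ times the fair sign times the sign of the part containing $t$. This crowd satisfies (1). Negating $q$ on $a$ has the effect of negating one part's sign, so $\Lambda=4/\bar\kappa$ works. ∎

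In (a), a rater of load two conveys exactly one bit, of bias $\bar\kappa_i$. This gives the converse stated after Corollary 3.1.

Two simpler bounds hold in the one-coin model at any load. In the crowd of Theorem 5.2, with probability $(1-\bar\kappa)^k$ all raters across a minimum cut flip coins. So every algorithm misses $\pm q$ with probability at least $\frac12(1-\bar\kappa)^k$ for some $q$. Likewise, for uniformly random $q$, an item with $d$ raters is mislabeled with probability at least $\frac12(1-p)(1-\bar\kappa)^d$. For $\bar\kappa,p<1$, the exponents in Theorems 3.1 and 4.1 therefore cannot in general grow faster than linearly in $k$.

## 7 Discussion

We have shown that efficient moderation needs a well-connected rating pattern, and that expansion is unnecessary. Once no rater has much influence in any direction, the standard relaxation resists both noise and manipulation.

Several questions remain. Our constants are large, and we do not know whether the sharp threshold for exact recovery can be reached efficiently on every pattern. For large loads, our upper and lower bounds differ by a factor of order $1/\bar\kappa$. Theorem 4.1 uses only two ratings from each rater, and it needs a moderator who rates a positive fraction of the items. It would be interesting to remove either restriction.

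## A Omitted Proof

*Proof of Lemma 4.2.* Put

$$\zeta_e=\xi_e-\bar\kappa/2,\qquad z_e=2v_e/\sqrt{\bar\kappa},\qquad\theta=\frac{\bar\kappa}{9(\ell+1)}.$$

Then $|\zeta_e|\le3/2$ and $\mathbb E\zeta_e\ge\bar\kappa/2$. Also $\|z_e\|^2\le8\alpha/\bar\kappa$, $\sum_ez_ez_e^\top\preceq(4/\bar\kappa)I$, and $32\alpha/\bar\kappa\le\theta\le1/18$.

Start from $H=I$, and process the indices in a uniformly random order. Call $e$ *blocked* if $z_e^\top H^{-1}z_e>\theta$ for the current $H$. If the next index is blocked, put it in $J$. Otherwise reveal $\zeta_e$ and add $\zeta_ez_ez_e^\top$ to $H$. Since $|\zeta_e|\theta<1$, the matrix $H$ stays positive definite. At the end this is the required matrix inequality.

*The potential $\operatorname{tr}H^{-\ell}$ does not increase in expectation.* Consider an unblocked vector $z$. For $|\zeta|\le3/2$, let $G=(H+\zeta zz^\top)^{-1}$ and $f(\zeta)=\operatorname{tr}G^\ell$. The Sherman–Morrison formula gives $z^\top Gz\le2\theta$. Differentiating,

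$$f'=-\ell\,z^\top G^{\ell+1}z,\qquad f''=\ell\sum_{j=1}^{\ell+1}(z^\top G^jz)(z^\top G^{\ell+2-j}z).$$

The sequence $j\mapsto z^\top G^jz$ is log-convex, so each term of the sum is at most the first. Hence

$$0\le f''\le2(\ell+1)\theta\,|f'|=\frac{2\bar\kappa}9|f'| .$$

This implies $|f'(\zeta)|\le e^{\bar\kappa/3}|f'(0)|\le2|f'(0)|$. By Taylor's theorem,

$$f(\zeta)\ \le\ f(0)-|f'(0)|\Big(\zeta-\frac{2\bar\kappa}9\zeta^2\Big)\ \le\ f(0)-|f'(0)|\Big(\zeta-\frac{\bar\kappa}2\Big).$$

The variable $\zeta_e$ is independent of the past and has mean at least $\bar\kappa/2$. So $\mathbb E\operatorname{tr}H^{-\ell}\le T$ at every step.

*Few indices are blocked.* Let $G_+$ be the part of $H^{-1}$ with eigenvalues above $2$. The remaining part contributes at most $2\|z_e\|^2\le\theta/2$ to $z_e^\top H^{-1}z_e$. A blocked index therefore has $z_e^\top G_+z_e>\theta/2$. Since $\operatorname{tr}G_+\le2^{1-\ell}\operatorname{tr}H^{-\ell}$, the number of blocked indices is at most

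$$\frac2\theta\cdot\frac4{\bar\kappa}\operatorname{tr}G_+\ \le\ \frac{2^{-\ell}}{2\alpha}\operatorname{tr}H^{-\ell}.$$

Its expectation is at most $\beta=2^{-\ell}T/(2\alpha)$. When $j$ indices remain, the next is uniform among them, so it is blocked with probability at most $\min(1,\beta/j)\le\sqrt{\beta/j}$. Summing over $j\le m$ gives $\mathbb E|J|\le2\sqrt{m\beta}=\sqrt{2^{1-\ell}mT/\alpha}$. ∎
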